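# An external penalty method with memory for multicriteria optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The multicriteria external penalty method of Fukuda, Graña Drummond and Raupp has optimal accumulation points, but its objective values may oscillate forever. We add to its subproblems a one-sided proximal term in the objective space, whose center is chosen by backtracking. This costs at most two subproblems per iteration on average. For continuous data and any continuous strongly increasing auxiliary function that leaves the first penalized problem bounded below, we prove that if the iterates have one accumulation point, then the whole sequence of objective values converges to a Pareto optimal value. No convexity, uniqueness or growth condition is needed.

We also find the exact rate. Suppose that the iterates are bounded, the objectives are locally Lipschitz, the auxiliary function is regular (a positive weighted sum, for instance), the parameters $\rho_k$ are geometric, and the penalty satisfies an error bound of order $\beta>1$. With sufficiently accurate subproblem solutions, the error is then $O(\rho_k^{-1/(\beta-1)}/\alpha_k)$ for any prescribed positive, nonincreasing and summable sequence with $\alpha_{k+1}/\alpha_k\to1$. Summability is necessary: without it, no deterministic method that sees the objective only near the solutions of the penalized problems attains this rate on all Lipschitz bicriteria problems.

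**Keywords:** Constrained multiobjective optimization, external penalty method, Pareto optimality, Ekeland points, convergence rate, lower bound.

**AMS subject classifications:** 90C29, 90C30, 90C60.

## 1 Introduction

A standard way to handle constraints is to charge for their violation and let the charge grow. In Zangwill's external penalty method [18], this produces a sequence of unconstrained minimizers with two basic properties. Its accumulation points solve the constrained problem and, if there is at least one of them, the objective values converge to the optimal value. With several objectives there are usually many optimal values, and the second property no longer follows from the first.

White [15] carried the penalty idea over to multiobjective problems, and Huang, Yang and Teo [9] treated cone constraints. Fukuda, Graña Drummond and Raupp [7] proposed the multicriteria external penalty method (*MEPM*), which minimizes a monotone scalar function $\Phi$ of the penalized objective. A barrier version appears in [8]. The main result on *MEPM* [7, Theorem 5.1] is the first property: under growth conditions on $\Phi$, accumulation points are weak Pareto or Pareto optimal. For convergence of the whole sequence, [7] assumes that the scalarized problem has a unique minimizer. A recent theorem of Klemenc and Scagliotti [10] supplies uniqueness of the optimal objective vector for almost every weighted sum, but gives neither a guarantee for a given weight nor a rate.

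In this paper we obtain the second property for arbitrary continuous data. The method has to be changed, because the values generated by *MEPM* can alternate between neighborhoods of two Pareto optimal values, even when every subproblem has a unique solution. We keep a list of earlier penalized values, called anchors, and charge for rising above the last one. The charge increases slightly with the length of the list, and an anchor that fails to hold the next value is discarded. The resulting method retains the conclusions of [7, Theorem 5.1] without growth conditions on $\Phi$. It also allows inexact subproblems and any closed, convex, pointed ordering cone with nonempty interior. When $\Phi$ is strongly increasing, a single accumulation point of the iterates forces the whole sequence of objective values to converge.

We then ask how fast the values can converge. For locally Lipschitz objectives, bounded iterates and an error bound of order $\beta>1$, the scalar method has error $O(\rho_k^{-\gamma})$, where $\gamma=1/(\beta-1)$. With geometric parameters, a regular $\Phi$ and accurate subproblem solutions, our method attains, for example,
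$$O\big(\rho_k^{-\gamma}\log\rho_k\,(\log\log\rho_k)^2\big)$$
for any number of objectives. Already for two Lipschitz objectives, no deterministic penalty scheme, in the sense of Definition 6.1, can guarantee $O(\rho_k^{-\gamma}\log\rho_k\,\log\log\rho_k)$. By comparison, there is a problem of this kind on which *MEPM* fails to attain $o(\rho_k^{-\gamma/2})$ with every positive weighted sum.

Several ingredients are borrowed. Our anchors are approximate Ekeland points [6], whose stability under perturbations was studied by Attouch and Riahi [1]. Summable perturbation weights are familiar from the Borwein–Preiss principle [5]. One-sided distances to a reference point go back to Wierzbicki [16], and proximal methods with costs to move or quasi-distances are studied in [2, 11]. The proof that the list stabilizes follows the pattern of the finite injury arguments of computability theory [14]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [12].

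Section 2 sets up the problem. Section 3 discusses auxiliary functions and identifies exactly those for which the accumulation points of *MEPM* are always optimal. Section 4 defines the new method. Section 5 contains the convergence theorem, the rate and a comparison with earlier methods. Section 6 proves the lower bound and gives the two examples mentioned above, and Section 7 lists some open questions.

## 2 The problem and the penalty functions

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior, and fix $e\in\operatorname{int}K$. We write $u\le v$ if $v-u\in K$, and $u<v$ if $v-u\in\operatorname{int}K$. The multicriteria case is $K=\mathbb R^m_+$, with $e=(1,\dots,1)$. All norms are Euclidean.

Let $D\subseteq X\subseteq\mathbb R^n$ be nonempty closed sets and let $f\colon X\to\mathbb R^m$ be continuous. We study the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in D. \tag{1}$$
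The subproblems will be posed on $X$, usually $X=\mathbb R^n$. A point $y$ of a set $Y\subseteq\mathbb R^m$ is *minimal* in $Y$ if no other $v\in Y$ satisfies $v\le y$. A point $x^*\in D$ is *Pareto optimal* if $f(x^*)$ is minimal in $f(D)$, and we then call $f(x^*)$ a *Pareto optimal value*. It is *weak Pareto optimal* if no $x\in D$ satisfies $f(x)<f(x^*)$.

**Definition 2.1** (cf. [7, Definition 2.1]). *A penalty function for $D$ is a continuous map $P\colon X\to K$ whose zero set is $D$.*

Fix such a $P$ and a nondecreasing sequence of positive parameters $\rho_k\to\infty$, $k=1,2,\dots$. Set
$$F_k:=f+\rho_kP,\qquad U_k:=\operatorname{cl}\big(F_k(X)+K\big),\qquad U:=\bigcap_kU_k.$$
Since $F_k\le F_{k+1}$ on $X$ and $F_k=f$ on $D$, we have
$$U_k+K=U_k\supseteq U_{k+1}\supseteq U\supseteq f(D)+K.$$
We call a sequence $\{w^k\}\subset\mathbb R^m$ *asymptotically attainable* if, for each $j$, it eventually lies in $U_j$. The accumulation points of such a sequence belong to $U$.

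To measure how much one vector exceeds another, we use
$$q(v):=\operatorname{dist}(v,-K)=\min\{\|r\|:\ v\le r\}.$$
For $K=\mathbb R^m_+$, this is the norm of the positive part of $v$. The function $q$ is subadditive, positively homogeneous, nondecreasing and $1$-Lipschitz, and it vanishes exactly on $-K$.

**Lemma 2.2.**

1. *There is $c_K>0$ such that $\|v\|\le c_K\big(q(v)+q(-v)\big)$ for all $v\in\mathbb R^m$.*
2. *If $y$ is minimal in $U$, $\{w^k\}$ is asymptotically attainable and $q(w^k-y)\to0$, then $w^k\to y$.*

*Proof.* 1. As $K$ is pointed, the continuous function $q(v)+q(-v)$ is positive on the unit sphere. Compactness and homogeneity give the claim.

2. Write $w^k=y+r^k-p^k$ with $r^k\to0$ and $p^k\in K$. If $p^k\not\to0$, then along a subsequence $\|p^k\|\ge\theta>0$ and $p^k/\|p^k\|\to p\in K\setminus\{0\}$. Along it, $y+r^k-\theta p^k/\|p^k\|\ge w^k$, so these points eventually lie in each $U_j$. Hence $y-\theta p\in U$, which contradicts minimality. $\square$

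## 3 Auxiliary functions

### 3.1 Assumptions on auxiliary functions

We use the monotonicity terminology of [7].

**Definition 3.1.** *An auxiliary function is a continuous $\Phi\colon\mathbb R^m\to\mathbb R$ that is $w$-increasing, meaning that $u<v$ implies $\Phi(u)<\Phi(v)$. It is strongly increasing, or $s$-increasing, if $u\le v$ and $u\ne v$ imply $\Phi(u)<\Phi(v)$.*

By continuity, an auxiliary function satisfies $\Phi(u)\le\Phi(v)$ whenever $u\le v$. The iteration of *MEPM* is
$$x^k\in\operatorname*{argmin}_{x\in X}\Phi(F_k(x)). \tag{2}$$
Theorem 5.1 of [7] concerns $K=\mathbb R^m_+$ and $X=\mathbb R^n$. It assumes that $\Phi$ either majorizes every coordinate, or is subadditive with bounded sublevel sets in $\mathbb R^m_+$. It states that feasible iterates and accumulation points of (2) are weak Pareto optimal, and Pareto optimal if $\Phi$ is $s$-increasing. We first determine how much growth iteration (2) really needs.

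**Proposition 3.2.** *For an auxiliary function $\Phi$, the following are equivalent.*

1. *For all data as in Section 2, every accumulation point of every sequence satisfying (2) is weak Pareto optimal.*
2. *$\sup_{t\ge0}\Phi(u+tp)=\sup\Phi$ for all $u\in\mathbb R^m$ and $p\in K\setminus\{0\}$.*

*If they hold, the accumulation points minimize $\Phi\circ f$ on $D$, and so they are Pareto optimal when $\Phi$ is $s$-increasing.*

*Proof.* Assume item 2, and let $\bar x$ be an accumulation point. For $x\in D$, $t\ge0$ and large $k$,
$$\Phi\big(f(x^k)+tP(x^k)\big)\le\Phi(F_k(x^k))\le\Phi(f(x)).$$
Hence $\Phi(f(\bar x)+tP(\bar x))\le\Phi(f(x))<\Phi(f(x)+e)$ for all $t\ge0$. Item 2 forces $P(\bar x)=0$. Thus $\bar x$ minimizes $\Phi\circ f$ on $D$, and monotonicity gives its optimality.

If item 2 fails, there are $u,v$ and $p\in K\setminus\{0\}$ with $c:=\sup_{t\ge0}\Phi(u+tp)<\Phi(v)$. Take $X=\mathbb R$, $D=\{0\}$ and, with $s(x):=\min\{|x|,1\}$,
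$$f(x)=v+s(x)(u-v),\qquad P(x)=s(x)p.$$
Subproblem (2) has a solution $x^k\in[0,1]$, and $\Phi(f(x^k))\le\Phi(F_k(1))\le c<\Phi(f(0))$. So $\{x^k\}$ has accumulation points, and all of them are infeasible. $\square$

Our convergence theorem will not require the condition in item 2. For the rate, we need a quantitative form of monotonicity.

**Definition 3.3.** *An $s$-increasing auxiliary function $\Phi$ is regular if every point of $\mathbb R^m$ is the center of a ball $B$ for which there are $L,\mu>0$ such that $\Phi$ is $L$-Lipschitz on $B$ and*
$$\Phi(u+p)\ge\Phi(u)+\mu\|p\|\quad\text{whenever } p\in K \text{ and } u,\,u+p\in B.$$

### 3.2 Examples of auxiliary functions

**Example 3.4.** A continuously differentiable $\Phi$ with $\langle\nabla\Phi(u),p\rangle>0$ for all $u$ and all $p\in K\setminus\{0\}$ is regular, by compactness and the mean value theorem. For $K=\mathbb R^m_+$, this covers positive weighted sums, $\sum_i\exp(u_i)$ and $\sum_i\arctan(u_i)$. For $m\ge2$, the last function violates the condition of Proposition 3.2.

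**Example 3.5.** If $\Phi$ is an auxiliary function, $a\in\mathbb R^m$ and $\varepsilon>0$, then $u\mapsto\Phi(u)+\varepsilon q(u-a)$ is again an auxiliary function. It is $s$-increasing if $\Phi$ is, and convex if $\Phi$ is. We call $a$ its *anchor*.

## 4 An anchored external penalty method

We now define the *anchored external penalty method* (*AEPM*). Take an auxiliary function $\Phi$ such that
$$c_0:=\inf_{x\in X}\Phi(F_1(x))>-\infty. \tag{3}$$
Choose a point $a^0\in\mathbb R^m$, nonincreasing tolerances $\eta_k\ge0$ with $\eta_k\to0$, and a summable sequence $\alpha_0\ge\alpha_1\ge\dots>0$. Put
$$\varepsilon_d:=\sum_{i=0}^d\alpha_i,\qquad\varepsilon:=\sum_{i=0}^\infty\alpha_i,\qquad\tau_d:=\sum_{i=d}^\infty\alpha_i.$$
The method maintains a list $(a^0,\dots,a^d)$, starting with $d=0$. Iteration $k=1,2,\dots$ consists of the following steps.

> **Step 1.** Find $x\in X$ at which the function
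> $$\Phi(F_k(\cdot))+\varepsilon_d\,q\big(F_k(\cdot)-a^d\big) \tag{4}$$
> is within $\eta_k$ of its infimum on $X$. Call $F_k(x)$ a *trial value*.
>
> **Step 2.** If $d\ge1$ and $q(F_k(x)-a^d)>\alpha_d$, remove $a^d$ from the list, decrease $d$ by one and return to Step 1.
>
> **Step 3.** Set $x^k:=x$ and $u^k:=F_k(x)$. Increase $d$ by one, append $a^d:=u^k$ to the list and set $d_k:=d$.

Entries created at different iterations are regarded as different, even if they are equal as vectors. The entry $u^k$ stays in position $d_k$ until it is removed, and $1\le d_k\le k$. Some comments are in order.

1. Condition (3) holds whenever the first iterate of *MEPM* exists. Under (3), Step 1 can always be performed if $\eta_k>0$. If $\Phi\circ F_1$ has bounded sublevel sets, it can also be performed with $\eta_k=0$, because (4) is continuous and majorizes $\Phi\circ F_1$.

2. Every subproblem leads to one insertion or one removal. Hence the first $k$ iterations solve at most $2k-1$ subproblems.

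3. By Example 3.5, each subproblem has the form (2), with an auxiliary function that depends on the past. In particular, it is convex when $X$ and $\Phi$ are convex and $f$ and $P$ are $K$-convex. The added term is nonsmooth, but its weight never exceeds $\varepsilon$, which can be chosen arbitrarily small.

4. Proximal methods that impose descent in every objective, such as [4], have monotone objective values. That device is unavailable here, since a penalized value may lie below every feasible value. The anchor term allows the values to rise, but charges for it.

The next lemma collects the basic properties of the method. Item 3 explains why the weights $\varepsilon_d$ increase.

**Lemma 4.1.** *Let $\{x^k\}$ and $\{u^k\}$ be generated by AEPM.*

1. *If $u^j$ is in the list at the end of iteration $k$, then $q(u^k-u^j)\le\tau_{d_j}$. Moreover, there is $M$ such that $q(u^k-a^0)\le M$ for all $k$.*

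2. *For all $k$ and all $v\in U_k$,*
$$\Phi(u^k)\le\Phi(v)+\varepsilon_{d_k-1}\,q(v-u^k)+\eta_k. \tag{5}$$

3. *The number*
$$\Delta_k:=2\eta_k+\inf_{v\in U}\big[\Phi(v)-\Phi(u^k)+\varepsilon q(v-u^k)\big]$$
*is nonnegative, and every trial value $w$ computed while $u^k$ is the last entry of the list satisfies*
$$\alpha_{d_k}\,q(w-u^k)\le\Delta_k. \tag{6}$$
*In particular, if $\Delta_k\le\alpha_{d_k}^2$, then $u^k$ is never removed.*

4. *We have $\Delta_k\to0$ along every bounded subsequence of $\{u^k\}$. Every accumulation point $\bar u$ of $\{u^k\}$ belongs to $U$ and satisfies*
$$\Phi(\bar u)\le\Phi(v)+\varepsilon q(v-\bar u)\quad\text{for all } v\in U. \tag{7}$$
*If $\Phi$ is $s$-increasing, then $\bar u$ is minimal in $U$.*

*Proof.* Since $\Phi$ and $q$ are continuous and nondecreasing, a trial value $w$ computed at iteration $l$ with last entry $a^d$ satisfies
$$\Phi(w)+\varepsilon_dq(w-a^d)\le\Phi(v)+\varepsilon_dq(v-a^d)+\eta_l\quad\text{for all } v\in U_l. \tag{8}$$

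1. In any list, the entry $a^{i+1}$ was accepted while the current $a^i$ was last. So $q(a^{i+1}-a^i)\le\alpha_i$ for $i\ge1$, and subadditivity gives the first claim. Now fix $\tilde x\in D$. Any entry $a^1$ satisfies, by (3) and (8),
$$c_0+\alpha_0q(a^1-a^0)\le\Phi(f(\tilde x))+\alpha_0q(f(\tilde x)-a^0)+\eta_1.$$
This bounds $q(a^1-a^0)$ uniformly. At the end of iteration $k$, we have $q(u^k-a^0)\le\tau_1+q(a^1-a^0)$.

2. Apply (8) with $w=u^k$, $l=k$ and $d=d_k-1$, and use $q(v-a^d)\le q(v-u^k)+q(u^k-a^d)$.

3. Nonnegativity follows from (5). Let $d=d_k$, and let $w$ be computed at iteration $l>k$. Since $w\in U_l\subseteq U_k$, inequality (5) gives
$$\Phi(u^k)\le\Phi(w)+\varepsilon_{d-1}q(w-u^k)+\eta_k.$$
For $v\in U$, inequality (8) gives
$$\Phi(w)+\varepsilon_dq(w-u^k)\le\Phi(v)+\varepsilon q(v-u^k)+\eta_k.$$
Adding the two, and using $\varepsilon_d-\varepsilon_{d-1}=\alpha_d$, we obtain (6). If $\Delta_k\le\alpha_d^2$, then $q(w-u^k)\le\alpha_d$, so Step 2 does not remove $u^k$.

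4. Suppose that $u^k\to\bar u$ along a subsequence. As $u^k\in U_k$, we have $\bar u\in U$. Taking $v=\bar u$ in the definition of $\Delta_k$ shows that $\Delta_k\to0$ along this subsequence. The first claim follows by compactness, and (7) follows by taking limits in (5). Finally, if $v\in U$ and $v\le\bar u$, then (7) gives $\Phi(\bar u)\le\Phi(v)$. For $s$-increasing $\Phi$, this forces $v=\bar u$. $\square$

## 5 Convergence analysis

The first two items of our main theorem are the conclusions of [7, Theorem 5.1], now for every auxiliary function satisfying (3). The third is false for *MEPM*, as Example 6.5 will show.

**Theorem 5.1.** *Let $\{x^k\}$ be generated by AEPM with an auxiliary function $\Phi$ satisfying (3).*

1. *If $x^k\in D$ and $\eta_k=0$, then $x^k$ is weak Pareto optimal for (1).*
2. *Every accumulation point of $\{x^k\}$ is weak Pareto optimal for (1).*

*If $\Phi$ is $s$-increasing, the points in items 1 and 2 are Pareto optimal, and the following also holds.*

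3. *If $\{x^k\}$ has an accumulation point $\bar x$, then, along the whole sequence,*
$$f(x^k)\to f(\bar x)\qquad\text{and}\qquad\rho_kP(x^k)\to0.$$
*Moreover,*
$$\Phi(f(\bar x))\le\Phi(f(x))+\varepsilon q\big(f(x)-f(\bar x)\big)\quad\text{for all } x\in D. \tag{9}$$

*Proof.* 1. Here $u^k=f(x^k)$. If $x\in D$ and $f(x)\le f(x^k)$, then (5) gives $\Phi(f(x^k))\le\Phi(f(x))$. This excludes $f(x)<f(x^k)$. If $\Phi$ is $s$-increasing, it forces $f(x)=f(x^k)$.

2. Let $x^k\to\bar x$ along an infinite index set $N$. Since $q(-P(x^k))=0$, Lemmas 2.2 and 4.1 give
$$\rho_k\|P(x^k)\|\le c_K\,q\big(u^k-f(x^k)\big)\le c_K\big(M+\|a^0-f(x^k)\|\big).$$
The right-hand side is bounded on $N$. Hence $P(\bar x)=0$, that is, $\bar x\in D$. After shrinking $N$, we may also assume that $u^k\to\bar u\ge f(\bar x)$ along $N$.

If some $x\in D$ had $f(x)<f(\bar x)$, then $f(x)<\bar u$, and (7) would give $\Phi(\bar u)\le\Phi(f(x))<\Phi(\bar u)$. So $\bar x$ is weak Pareto optimal. If $\Phi$ is $s$-increasing, then $\bar u$ is minimal in $U\supseteq f(D)$. In that case $\bar u=f(\bar x)$, the point $\bar x$ is Pareto optimal, and (9) follows from (7).

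3. Keep $N$ and $\bar u=f(\bar x)$ as above. We first show, by induction on $d$, that position $d$ of the list is eventually occupied by an entry $b^d$ that is never removed.

This is clear for $d=0$. Let $d\ge1$ and assume it for $d-1$. Every iteration ends with an insertion. Hence, at the end of every sufficiently late iteration $k$, position $d$ is occupied by some entry $u^{j(k)}$. Suppose that each of these entries is eventually removed. Then $j(k)\to\infty$. By item 1 of Lemma 4.1,
$$q(u^{j(k)}-a^0)\le M,\qquad q(a^0-u^{j(k)})\le\|a^0-u^k\|+\tau_d.$$
So $\{u^{j(k)}\}$ is bounded for $k\in N$, by Lemma 2.2. Item 4 of Lemma 4.1 gives $\Delta_{j(k)}\le\alpha_d^2$ for large $k\in N$. By item 3 of that lemma, such an entry $u^{j(k)}$ is never removed. This contradiction completes the induction.

The entries $b^1,b^2,\dots$ form a subsequence of $\{u^k\}$. For each $d\ge1$,
$$q(u^k-b^d)\le\tau_d\quad\text{for all large } k. \tag{10}$$
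Taking limits along $N$ gives $q(\bar u-b^d)\le\tau_d$. Since also $q(b^d-a^0)\le M$, the sequence $\{b^d\}$ is bounded. Any accumulation point $b$ of it satisfies $\bar u\le b$, because $\tau_d\to0$. By Lemma 4.1, $b$ is minimal in $U$, so $b=\bar u$. Thus $b^d\to\bar u$, and (10) yields
$$\limsup_{k\to\infty}q(u^k-\bar u)\le\inf_{d\ge1}\big(\tau_d+\|b^d-\bar u\|\big)=0.$$

Finally, put
$$w^k:=f(x^k)+\tfrac12\rho_kP(x^k). \tag{11}$$
Since $w^k\le u^k$, we also have $q(w^k-\bar u)\to0$. Both $\{u^k\}$ and $\{w^k\}$ are asymptotically attainable, because $w^k\ge F_j(x^k)$ once $\rho_k\ge2\rho_j$. By Lemma 2.2, both converge to $\bar u$. Therefore $\rho_kP(x^k)=2(u^k-w^k)\to0$ and $f(x^k)=2w^k-u^k\to\bar u$. $\square$

Inequality (9) shows that the limit still reflects the preferences encoded in $\Phi$: it minimizes $\Phi$ on $f(D)$ up to a perturbation with Lipschitz constant $\varepsilon$. Under the usual coercivity condition, no assumption on the generated sequence is needed.

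**Corollary 5.2.** *Suppose that $\Phi$ is $s$-increasing and that $\Phi\circ F_1$ has bounded sublevel sets. Then AEPM is well defined, $\{x^k\}$ is bounded, and $\{f(x^k)\}$ converges to a Pareto optimal value. If, in addition, $f$ is injective on the set of Pareto optimal points, then $\{x^k\}$ converges to a Pareto optimal point.*

*Proof.* Condition (3) holds by continuity and compactness, and comment 1 of Section 4 applies. By Lemma 4.1, $u^k\le a^0+r^k$ with $\|r^k\|\le M$. Thus
$$\Phi(F_1(x^k))\le\Phi(u^k)\le\max_{\|r\|\le M}\Phi(a^0+r),$$
and $\{x^k\}$ is bounded. By Theorem 5.1, its accumulation points are Pareto optimal and all have the value $\lim_kf(x^k)$. Under injectivity, there is only one of them. $\square$

The corollary also covers a local implementation. Given a compact set $V\subseteq X$ that meets $D$, replace $X$ by $V$ and $D$ by $D\cap V$. For every $s$-increasing $\Phi$, the values then converge to a Pareto optimal value of $f$ on $D\cap V$. No strict minimizer is required, in contrast with [7, Theorem 5.3].

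### 5.1 Rate of convergence

We now assume an error bound of order $\beta>1$: for some $c>0$,
$$P(x)\ge c\operatorname{dist}(x,D)^\beta\,e\quad\text{on a set containing the iterates}. \tag{12}$$
We write $\gamma:=1/(\beta-1)$. The bound is trivial for $P=\operatorname{dist}(\cdot,D)^\beta e$. By the Łojasiewicz inequality [3, Corollary 2.6.7], it holds for some $\beta>1$ whenever the iterates are bounded and $P=\hat Pe$, with $\hat P$ a continuous semialgebraic penalty on $\mathbb R^n$. With exact subproblem solutions, the method needs no knowledge of $c$ or $\beta$.

**Theorem 5.3.** *Let $\{x^k\}$ be a bounded sequence generated by AEPM with a regular $\Phi$. Suppose that $f$ is locally Lipschitz, that (12) holds, and that*
$$\rho_k=\rho_0\sigma^k\quad(\rho_0>0,\ \sigma>1),\qquad\alpha_{k+1}/\alpha_k\to1,\qquad\eta_k=O(\rho_k^{-\gamma}).$$
*Then only finitely many entries are ever removed from the list, and the Pareto optimal value $y^*:=\lim_kf(x^k)$ satisfies*
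$$\|f(x^k)-y^*\|=O\big(\rho_k^{-\gamma}/\alpha_k\big).$$
*Moreover, $\operatorname{dist}(x^k,D)=O(\rho_k^{-\gamma})$.*

*Proof.* Let $w^k$ be as in (11), let $\pi^k$ be a point of $D$ nearest to $x^k$, and let $s_k:=\|x^k-\pi^k\|$. The points $x^k$ and $\pi^k$ lie in a compact subset of $X$, on which $f$ is Lipschitz. Since $e\in\operatorname{int}K$, there is $L_1>0$ such that
$$f(\pi^k)\le f(x^k)+L_1s_ke\le w^k+\big(L_1s_k-\tfrac c2\rho_ks_k^\beta\big)e.$$
The last coefficient is positive only if $s_k<(2L_1/(c\rho_k))^\gamma$. Hence, with $C:=L_1(2L_1/c)^\gamma$,
$$v^k:=w^k+C\rho_k^{-\gamma}e\in f(D)+K\subseteq U. \tag{13}$$
Put $\delta_k:=\|v^k-w^k\|=C\|e\|\rho_k^{-\gamma}$. As $w^k\le u^k$, we have $q(v^k-u^k)\le\delta_k$.

Let $B$, $L$ and $\mu$ be given by Definition 3.3 at $y^*$. By Theorem 5.1, the points $u^k$, $w^k$ and $v^k$ lie in $B$ for large $k$. Using $v^k$ in the definition of $\Delta_k$, we get
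$$0\le\Delta_k\le2\eta_k+(L+\varepsilon)\delta_k+\Phi(w^k)-\Phi(u^k)\le2\eta_k+(L+\varepsilon)\delta_k-\tfrac\mu2\rho_k\|P(x^k)\|.$$
Consequently,
$$\Delta_k=O(\rho_k^{-\gamma})\qquad\text{and}\qquad\rho_k\|P(x^k)\|=O(\rho_k^{-\gamma}). \tag{14}$$
By (12), $c\,q(e)s_k^\beta\le q(P(x^k))\le\|P(x^k)\|$. Since $1+\gamma=\beta\gamma$, this gives $s_k=O(\rho_k^{-\gamma})$.

The assumptions on the parameters imply $\rho_k^{-\gamma}=o(\alpha_k^2)$. Thus $\Delta_k\le\alpha_k^2\le\alpha_{d_k}^2$ for all large $k$, and the corresponding entries $u^k$ are never removed. For these $k$, the first trial value of iteration $k+1$ is accepted, and (6) gives $q(u^{k+1}-u^k)\le\Delta_k/\alpha_k$. Summing, we obtain
$$q(y^*-u^k)\le S_k:=\sum_{l\ge k}\frac{\Delta_l}{\alpha_l}=O\big(\rho_k^{-\gamma}/\alpha_k\big).$$
The last estimate holds because the ratio of consecutive terms of $\{\rho_l^{-\gamma}/\alpha_l\}$ tends to $\sigma^{-\gamma}<1$.

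It remains to turn this one-sided estimate into a bound on the norm. Write $u^k+r^k=y^*+p^k$, with $\|r^k\|\le S_k$ and $p^k\in K$. For large $k$, this point lies in $B$. Regularity and (5), applied with $v=y^*$, give
$$\mu\|p^k\|\le\Phi(u^k+r^k)-\Phi(y^*)\le LS_k+\Phi(u^k)-\Phi(y^*)\le(L+\varepsilon)S_k+\eta_k.$$
Hence $\|u^k-y^*\|=O(\rho_k^{-\gamma}/\alpha_k)$. By (14), the same holds for $f(x^k)=u^k-\rho_kP(x^k)$. $\square$

The choice $\alpha_k=1/\big((k+2)\log^2(k+2)\big)$ gives the rate $O(\rho_k^{-\gamma}\log\rho_k\,(\log\log\rho_k)^2)$ stated in the introduction.

### 5.2 Comparison with earlier methods

For $m=1$ and $K=\mathbb R_+$, consider bounded iterates of Zangwill's method under the same Lipschitz and error bound assumptions. If $y^*$ is the optimal value, the argument leading to (13) gives $y^*-O(\rho_k^{-\gamma})\le w^k\le u^k\le y^*$. This yields the familiar estimate $f(x^k)=y^*+O(\rho_k^{-\gamma})$. Theorem 5.3 loses only the factor $1/\alpha_k$, and Section 6 shows that a second objective makes such a loss unavoidable.

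Huang, Yang and Teo [9] show, under suitable assumptions, that limit points of approximate efficient solutions of penalized problems are weakly efficient. They also show that each efficient point is approached by some sequence of efficient points of the penalized problems. The latter is an existence statement, whereas *AEPM* selects a convergent sequence of values without knowing its limit.

Klemenc and Scagliotti [10, Theorem 3.1] prove that, for almost every positive weight vector, all minimizers of the weighted sum have the same objective vector. Combined with Proposition 3.2, this shows that bounded *MEPM* sequences have convergent values for almost every weighted sum. Theorem 5.1 has no exceptional weights and allows nonlinear $\Phi$. Moreover, Example 6.6 shows that no choice of positive weights gives *MEPM* the rate of Theorem 5.3.

## 6 Other penalty schemes

We now ask whether a different choice of auxiliary functions, or some extrapolation of the computed values, could improve Theorem 5.3. Fix $\beta>1$ and $\rho_k=\rho_0\sigma^k$ with $\sigma>1$. Throughout this section,
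$$K=\mathbb R^2_+,\qquad X=\mathbb R^2,\qquad D=\mathbb R\times\{0\},\qquad P(z,t)=|t|^\beta e,$$
so that (12) holds everywhere. Let $\mathcal F$ be the class of Lipschitz maps $f\colon\mathbb R^2\to\mathbb R^2$ for which both components of $F_1$ are coercive. Let $W_k(f)$ be the set of weak Pareto minimizers of $F_k$ on $\mathbb R^2$.

**Definition 6.1.** *A (deterministic) penalty scheme assigns to each $f\in\mathcal F$ a sequence $\{y^k(f)\}\subset\mathbb R^2$, subject to the following rule. If $W_j(f)=W_j(g)$ for all $j\le k$, and $f=g$ on a neighborhood of $W_1(f)\cup\dots\cup W_k(f)$, then $y^k(f)=y^k(g)$.*

A scheme may therefore use all weak Pareto solutions of the first $k$ penalized problems, all local information about $f$ at those points, and unlimited computation.

For any auxiliary function $\Psi$, the minimizers of $\Psi\circ F_k$ form a nonempty compact subset of $W_k(f)$. They are thus determined by $W_k(f)$ and the values of $f$ on it. It follows that *MEPM* and *AEPM*, with exact subproblem solutions, lexicographic tie-breaking and $y^k=f(x^k)$, are penalty schemes.

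The next lemma lets us prescribe the penalized problems one at a time. Put $t_k:=(\beta\rho_k)^{-\gamma}$, which is the minimizer of $\rho_k|t|^\beta-t$.

**Lemma 6.2.** *There are $\kappa>0$ and intervals $I_k$, with $t_k\in\operatorname{int}I_k$, that have the following property. Let $h_k\colon\mathbb R\to\mathbb R$ have a common Lipschitz constant, let $h_1(z)-2|z|$ be bounded, and suppose that*
$$\sup_z|h_{k+1}(z)-h_k(z)|\le\kappa t_k\quad\text{for all } k. \tag{15}$$
*Let $h:=\lim_kh_k$. Then there is $f\in\mathcal F$ such that, for all $z$ and $k$:*

1. *$f(z,0)=(z,-z)+h(z)e$;*
2. *$f(z,t)=(z,-z)+(h_k(z)-t)e$ for $t\in I_k$;*
3. *$F_k(z,t_k)<F_k(z,t)$ for $t\ne t_k$.*

*For any penalty scheme, $y^k(f)$ depends only on $h_1,\dots,h_k$.*

*Proof.* We have $t_{k+1}=\theta t_k$ with $\theta:=\sigma^{-\gamma}<1$. Choose $\nu\in(0,1)$ so small that $\omega:=1-\nu-\theta(1+\nu)>0$, and set $I_k:=[(1-\nu)t_k,(1+\nu)t_k]$. The gap between $I_{k+1}$ and $I_k$ has length $\omega t_k$.

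Let $\psi(s):=|s|^\beta/\beta-s$, so that $\rho_k|t|^\beta-t=t_k\psi(t/t_k)$. The function $\psi$ is convex and has the unique minimizer $1$. Hence there is $\ell>0$ such that
$$\psi(s)-\psi(1)\ge2\ell|s-1|\quad\text{whenever } |s-1|\ge\nu.$$
Set $\kappa:=\ell\omega$.

By (15), $h_k\to h$ uniformly. Define $G(z,t):=h_k(z)$ for $t\in I_k$, and interpolate linearly in $t$ across the gaps. Put $G(z,t):=h_1(z)$ for $t\ge t_1$ and $G(z,t):=h(z)$ for $t\le0$. Then $G$ is uniformly Lipschitz in $z$ and $\ell$-Lipschitz in $t$, and $G(z,t)-2|z|$ is bounded. Let
$$f(z,t):=(z,-z)+\big(G(z,t)-t\big)e.$$
Up to an additive constant, both components of $F_1$ are at least $|z|-t+\rho_1|t|^\beta$. So $f\in\mathcal F$, and items 1 and 2 hold.

The difference $F_k(z,t)-F_k(z,t_k)$ is $e$ times
$$G(z,t)-G(z,t_k)+t_k\big(\psi(t/t_k)-\psi(1)\big).$$
For $t\in I_k\setminus\{t_k\}$, this number is positive because the first two terms cancel. For $t\notin I_k$, it is at least $-\ell|t-t_k|+2\ell|t-t_k|>0$. This proves item 3.

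By item 3, $W_j(f)$ is the set of weak Pareto minimizers of $F_j$ restricted to the line $t=t_j$. By item 2, this set and the values of $f$ on the strip $\mathbb R\times I_j$ are determined by $h_j$. The last assertion follows from Definition 6.1. $\square$

For the lower bound, we tilt the image of the feasible set slightly around each output of the scheme. If the outputs settle too quickly, the tilts accumulate and their limit ceases to be optimal.

**Theorem 6.3.** *Let $r_k>0$ satisfy $\sum_k\rho_k^{-\gamma}/r_k=\infty$. For every penalty scheme there is $f\in\mathcal F$ such that*
$$\limsup_{k\to\infty}\frac{\|y^k(f)-f(x^*)\|}{r_k}=\infty$$
*for every weak Pareto optimal point $x^*$ of (1).*

*Proof.* For each integer $i\ge1$, the series $\sum_k\min\{1,\kappa t_k/(8ir_k)\}$ diverges. We can therefore split the positive integers into consecutive finite blocks $N_1,N_2,\dots$ such that the numbers
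$$\lambda_k:=\min\Big\{1,\frac{\kappa t_k}{8ir_k}\Big\},\qquad k\in N_i,$$
satisfy $\sum_{k\in N_i}\lambda_k\ge3$ for every $i$.

We construct step functions $g_k\colon\mathbb R\to[-2,2]$ and put $h_k(z):=\int_0^zg_k$. Start with $g_1(z):=2\operatorname{sign}z$. Suppose that $g_1,\dots,g_k$ have been defined in accordance with (15), and let $k\in N_i$. By Lemma 6.2, the output $y^k$ is the same for all continuations allowed by that lemma, one of which is $h_l=h_k$ for $l>k$. Define
$$z_k:=\tfrac12(y^k_1-y^k_2),\qquad J_k:=(z_k-ir_k,\ z_k+ir_k),\qquad g_{k+1}:=g_k+\lambda_k(2-g_k)\mathbf 1_{J_k},$$
where $\mathbf 1_{J_k}$ equals $1$ on $J_k$ and $0$ elsewhere. Then $-2\le g_k\le g_{k+1}\le2$, and
$$\sup_z|h_{k+1}(z)-h_k(z)|\le4\lambda_k\cdot2ir_k\le\kappa t_k.$$
So the construction continues indefinitely. Lemma 6.2 gives $f\in\mathcal F$ with $y^k(f)=y^k$ for all $k$.

Let $x^*=(z^*,0)\in D$, and suppose that $\|y^k-f(x^*)\|\le Cr_k$ for some $C$ and all large $k$. We show that $x^*$ is not weak Pareto optimal. Since $z^*=\frac12(f_1(x^*)-f_2(x^*))$, we have $|z_k-z^*|\le Cr_k$ for large $k$. Hence, for a sufficiently large $i>C$, the point $z^*$ belongs to the open interval $J:=\bigcap_{k\in N_i}J_k$. On $J$, every $l>\max N_i$ satisfies
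$$2-g_l\le4\prod_{k\in N_i}(1-\lambda_k)\le4\exp(-3)<\tfrac12.$$
Take $z\in J$ with $z<z^*$. Integrating and letting $l\to\infty$, we get $h(z^*)-h(z)\ge\frac32(z^*-z)$. Therefore
$$f(z^*,0)-f(z,0)=(z^*-z)(1,-1)+\big(h(z^*)-h(z)\big)e>0,$$
as required. $\square$

The upper and lower bounds match.

**Corollary 6.4.** *Let $\{\alpha_k\}$ be positive and nonincreasing, with $\alpha_{k+1}/\alpha_k\to1$. The following are equivalent.*

1. *There is a penalty scheme such that every $f\in\mathcal F$ has a Pareto optimal value $y^*$ with $\|y^k(f)-y^*\|=O(\rho_k^{-\gamma}/\alpha_k)$. The constant may depend on $f$.*
2. *$\sum_k\alpha_k<\infty$.*

*Proof.* If the series converges, use *AEPM* with $\Phi(u)=u_1+u_2$ and $\eta_k=0$, and apply Corollary 5.2 and Theorem 5.3. If it diverges, apply Theorem 6.3 with $r_k=\rho_k^{-\gamma}/\alpha_k$. $\square$

We close with the two examples concerning *MEPM*. Up to scaling, every positive weighted sum has the form $\Phi_\lambda(u)=(1-\lambda)u_1+(1+\lambda)u_2$ with $|\lambda|<1$. For $f$ as in Lemma 6.2, the solutions of (2) with $\Phi=\Phi_\lambda$ are the points $(z_k,t_k)$ such that $z_k$ minimizes $h_k(z)-\lambda z$.

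**Example 6.5.** Let
$$h_k(z):=2\max\{|z|-1,0\}+(-1)^k\,\tfrac\kappa2\,t_k\max\{-1,\min\{z,1\}\}.$$
Lemma 6.2 applies. The function $\Phi_0(u)=u_1+u_2$ satisfies the hypotheses of the strong version of [7, Theorem 5.1], and (2) has the unique solution $x^k=((-1)^{k+1},t_k)$. Thus $\{f(x^k)\}$ has the two accumulation points $(1,-1)$ and $(-1,1)$. On the other hand, $f$ is injective on $D$. By Corollary 5.2, both the values and the iterates of *AEPM* with the same $\Phi_0$ converge.

**Example 6.6.** Let $h(z):=2\sqrt{1+z^2}$ and $s_j:=\sqrt{2\kappa t_{2j}/3}$. Consider the grids $\Gamma_{2j-1}:=s_j\mathbb Z$ and $\Gamma_{2j}:=s_j(\mathbb Z+\frac12)$, and put
$$h_k(z):=h(z)+3s_j\operatorname{dist}(z,\Gamma_k),\qquad k\in\{2j-1,2j\}.$$
Since $0\le h_k-h\le\kappa t_k$, Lemma 6.2 applies. Both objectives are smooth and strictly convex on $D$, and every positive weighted sum has a unique minimizer there.

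Fix $|\lambda|<1$. We claim that every minimizer of $h_k(z)-\lambda z$ lies on $\Gamma_k$. Consider a closed cell of the grid that contains the minimizer of $h(z)-\lambda z$. A point outside this cell is worse than the nearer endpoint, by strict convexity of $h$. Inside the cell, $|h'-\lambda|\le2s_j$, because $0<h''\le2$. So an interior point is also worse than a nearest endpoint, and the claim follows.

Every *MEPM* sequence with a positive weighted sum therefore satisfies
$$\|f(x^{2j})-f(x^{2j-1})\|\ge|z_{2j}-z_{2j-1}|\ge s_j/2.$$
As $s_j$ is a constant multiple of $\rho_{2j}^{-\gamma/2}$, the error is not $o(\rho_k^{-\gamma/2})$. With any of the same weighted sums, *AEPM* attains $O(\rho_k^{-\gamma}\log\rho_k\,(\log\log\rho_k)^2)$.

## 7 Final remarks

With a list of anchors and a strongly increasing auxiliary function, the multicriteria external penalty method recovers the convergence of objective values that the scalar method has whenever an accumulation point exists. Under the hypotheses of Theorem 5.3, the loss in speed is the reciprocal of a summable sequence, and Corollary 6.4 shows that deterministic penalty schemes cannot avoid it.

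As in [7], the subproblems must be solved globally, here up to a tolerance. Convergence of the iterates themselves was obtained only under the coercivity and injectivity assumptions of Corollary 5.2.

Two questions remain open. The objectives in Theorem 6.3 are only required to be Lipschitz, and we do not know whether the logarithmic factor can be removed for smooth or convex data. The construction also reacts to the outputs of the scheme, so it does not determine the best rate for randomized schemes, which Rockafellar and Wets' framework of set convergence [13] would equally accommodate.
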